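\documentclass{article}

\usepackage{a4wide}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[english]{babel}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A singular M-matrix perturbed by a rank one matrix:\\ a short proof of the Bierkens--Ran stability theorem, with three corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Bierkens and Ran listed six sufficient conditions for the strict positive stability of a nonsingular rank one perturbation of a singular M-matrix. Three of them lack a hypothesis as stated. These hypotheses are supplied, and all six cases are derived in a few lines each from a single eigenvector equation. In the hardest case, that of a symmetric M-matrix, one estimate replaces four lemmas and a continuation argument. It also gives a larger bound on the perturbation, which is optimal among real perturbations.
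\end{abstract}

\section{Introduction}

\subsection{Problem formulation}
Let $H \in \R^{n\times n}$ have nonnegative entries and spectral radius $\rho = \rho(H)$. For $v, w \in \R^n$ put
\[ A = \rho I - H, \qquad B = A + v w^T. \]
The matrix $A$ is a singular M-matrix. Apart from zero, its eigenvalues have positive real part.

\begin{problem}
\label{prob:stable}
For which $v$ and $w$ do all eigenvalues of $B$ have positive real part?
\end{problem}

The main theorem of Bierkens and Ran \cite[Theorem 2.7]{BR} gives six sufficient conditions, (i)--(vi). Its proof draws on the Jordan form, Lyapunov's theorem, the theory of H-matrices and Fan's inclusion theorem. Case (vi), where $A$ is symmetric, takes four further lemmas. There the eigenvalues of $A + t v w^T$ are shown to enter the right half plane for small $t$ and are then followed up to $t=1$. A crossing of the imaginary axis is excluded by comparing an upper and a lower bound on its height.

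We give a direct proof (Section~\ref{sec:nonnegative}). An eigenvalue in the closed left half plane yields one normalized equation (Section~\ref{sec:observations}), and each of the six conditions contradicts it at once. The only tools are the spectral theorem for normal matrices, the Cauchy--Schwarz inequality and Lemma~\ref{lem:perron} below.

Cases (ii), (v) and (vi) are false as stated in \cite{BR}, so they have to be corrected before they can be proved. In (ii) and (vi) we add a sign condition. It is automatic for nonnegative $v,w$ and is necessary for stability, so no true instance is lost. In (v) we restore an absolute value on which the original proof relies. Cases (i) and (iii) are proved as stated, and (iv) under a weaker hypothesis. Section~\ref{sec:counterexamples} justifies the corrections. For completeness, Section~\ref{sec:minors} treats the result on principal minors named in the title of \cite{BR}. Statements and numbering are quoted from the arXiv version of that paper.

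Problem~\ref{prob:stable} is discussed in Kushel's survey \cite{Kushel}. Anehila and Ran \cite{AR} disproved a conjecture of \cite{BR} on large $t$, and reproved case (i) for irreducible $H$. The eigenvalue curves of general rank one perturbations are studied in \cite{RW}. Simpson-Porco and Monshizadeh \cite{SM} characterized diagonal stability for a definite diagonal matrix plus a rank one matrix with a nonnegative factor. That setting is close to case (vi), but excludes the zero eigenvalue. We know of no earlier alternative proof of the whole theorem.

\subsection{Notation and definitions}
We write $\|\cdot\|$ for the euclidean norm and the induced matrix norm. Absolute values of vectors and matrices, and inequalities between them, are taken entry by entry. A matrix is \emph{strictly positive stable} if all its eigenvalues have positive real part.

Throughout, as in \cite[Theorem 2.7]{BR}, zero is a geometrically simple eigenvalue of $A$, and the real vectors $z_r$ and $z_\ell$ spanning $\ker A$ and $\ker A^T$ satisfy
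\begin{equation}
\label{eq:nzp} \tag{NZP} (z_\ell^T v)(w^T z_r) \neq 0.
\end{equation}
If $A$ is symmetric and $n \geq 2$, we take $z = z_\ell = z_r$ of norm one, let $\tau > 0$ be the smallest nonzero eigenvalue of $A$, and put
\[ \alpha = \frac{|(z^T v)(z^T w)|}{\|v\| \, \|w\|} \in (0,1]. \]

\subsection{General observations}
\label{sec:observations}

The first observation is a standard part of Perron--Frobenius theory \cite[Chapter 8]{HJ}.

\begin{lemma}
\label{lem:perron}
If $K \geq 0$, $y \geq 0$, $y \neq 0$ and $K y \geq c y$ for some $c \in \R$, then $c \leq \rho(K)$.
\end{lemma}

\begin{proof}
We may assume $c > 0$. Then $(K/c)^m y \geq y$ for all $m$, so $(K/c)^m$ does not tend to zero.
\end{proof}

The second is the classical secular equation (compare \cite[Lemma 2.9]{BR} and \cite[Proposition 2]{RW}), with $s = 0$ excluded by the argument of \cite[Lemma 1.4]{BR}.

\begin{lemma}
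\label{lem:eigenvector}
Let $-s$ be an eigenvalue of $B$ with $\Re s \geq 0$. Then $s \neq 0$, $|\rho + s| > \rho$, the matrix $sI + A$ is invertible, and $B$ has an eigenvector $x$ for $-s$ with
\begin{equation}
\label{eq:basic} (sI + A) x = v, \qquad w^T x = -1.
\end{equation}
\end{lemma}

\begin{proof}
Any eigenvector $x$ for $-s$ satisfies $(sI + A)x = -(w^T x) v$. If $s = 0$, multiplying by $z_\ell^T$ gives $w^T x = 0$. Then $Ax = 0$, so $x$ is a multiple of $z_r$ and $w^T z_r = 0$, contrary to~\eqref{eq:nzp}. Thus $s \neq 0$, and $|\rho + s|^2 \geq \rho^2 + |s|^2 > \rho^2$. Hence $sI + A = (\rho + s) I - H$ is invertible. This forces $w^T x \neq 0$, and we rescale $x$.
\end{proof}

\section{Nonnegative case}
\label{sec:nonnegative}

\begin{theorem}
\label{thm:main}
Let $A = \rho(H) I - H$ with $H \geq 0$ have zero as a geometrically simple eigenvalue, and let $v, w \in \R^n$ satisfy~\eqref{eq:nzp}. Each of the following conditions implies that $B = A + v w^T$ is strictly positive stable.
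\begin{itemize}
\item[(i)] $n = 2$, $v, w \geq 0$, and either zero is an algebraically simple eigenvalue of $A$ or $w^T v > 0$.
\item[(ii)] $w^T v > 0$, and $Av = 0$ or $w^T A = 0$.
\item[(iii)] $A$ is normal and $w = v$.
\item[(iv)] $v, w \geq 0$ and $v_i w_j \leq 2 h_{ij}$ for all $i,j$.
\item[(v)] Some $K \geq 0$ satisfies $|h_{ij} - v_i w_j| \leq k_{ij}$ for $i \neq j$, and
\[ \rho(K) + h_{ii} < \rho(H) + k_{ii} + v_i w_i \quad \mbox{for all $i$.} \]
\item[(vi)] $A$ is symmetric, $n \geq 2$, $(z^T v)(z^T w) > 0$, and $(1 - 2\alpha) \|v\| \, \|w\| < \tau$.
\end{itemize}
The last inequality in (vi) holds in particular under the bound of \cite{BR},
\begin{equation}
\label{eq:old} \alpha < 1, \qquad \frac{\|v\| \, \|w\|}{2} < \left( \frac{\alpha}{1-\alpha} \right)^{1/2} \tau.
\end{equation}
\end{theorem}

\begin{proof}
Suppose $B$ is not strictly positive stable, and take $s$ and $x$ from Lemma~\ref{lem:eigenvector}. Both $s$ and $1/s$ have nonnegative real part. With $M = H - v w^T$ we have $Mx = (\rho + s)x$. Each case leads to a contradiction.
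\begin{itemize}
\item[(i)] Lemma~\ref{lem:perron}, applied to $H$ and the coordinate vectors, gives $a_{ii} = \rho - h_{ii} \geq 0$. So the eigenvalues of $A$ are $0$ and $\tr A \geq 0$, and either hypothesis makes $\tr B = \tr A + w^T v$ positive. Since $\det A = 0$,
\[ \det B = a_{22} v_1 w_1 + a_{11} v_2 w_2 + h_{12} v_2 w_1 + h_{21} v_1 w_2 \geq 0. \]
Thus $0 = \det(sI + B)/s = s + \tr B + (\det B)/s$ has positive real part.

\item[(ii)] If $Av = 0$ then $x = v/s$. If $w^T A = 0$ then $s\, w^T x = w^T v$. Either way~\eqref{eq:basic} gives $s = -w^T v < 0$.

\item[(iii)] $H$ is normal, so $\|H\| = \rho$ and $\Re (x^{\star} A x) \geq 0$. But~\eqref{eq:basic} gives $s \|x\|^2 + x^{\star} A x = x^{\star} v = -1$.

\item[(iv)] Here $|M| \leq H$, so $|\rho + s| \, |x| \leq H |x|$. Lemma~\ref{lem:perron} gives $|\rho + s| \leq \rho$, contrary to Lemma~\ref{lem:eigenvector}.

\item[(v)] By hypothesis $c := \min_i (\rho - m_{ii} + k_{ii}) > \rho(K)$. Row $i$ of $Mx = (\rho + s) x$ yields
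\[ (\rho - m_{ii}) |x_i| \leq |\rho + s - m_{ii}| \, |x_i| \leq \sum_{j \neq i} k_{ij} |x_j|. \]
Adding $k_{ii} |x_i|$ gives $c |x| \leq K |x|$, contrary to Lemma~\ref{lem:perron}.

\item[(vi)] Let $u_1 = z, u_2, \dots, u_n$ be real orthonormal eigenvectors of $A$, with eigenvalues $0 = \lambda_1 < \tau = \lambda_2 \leq \dots \leq \lambda_n$. Put $c_k = (u_k^T v)(u_k^T w)$ and $N = \|v\| \, \|w\|$. Then $c_1 = \alpha N$, and $\sum_k |c_k| \leq N$ by Cauchy--Schwarz. By~\eqref{eq:basic}, $\sum_k c_k/(s + \lambda_k) = -1$. Separate the first term and multiply by $s + \tau$:
\begin{equation}
\label{eq:key} s + \tau + c_1 + \frac{c_1 \tau}{s} = - \sum_{k \geq 2} c_k \, \frac{s + \tau}{s + \lambda_k}.
\end{equation}
The left side has real part at least $\tau + \alpha N$. Since $|s + \tau| \leq |s + \lambda_k|$ for $k \geq 2$, the right side has modulus at most $(1 - \alpha) N$. Hence $\tau \leq (1 - 2\alpha) N$, contrary to the hypothesis.
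\end{itemize}
Finally,~\eqref{eq:old} implies $(1 - 2\alpha) N \leq (1 - \alpha) N < 2 \tau \sqrt{\alpha (1 - \alpha)} \leq \tau$.
\end{proof}

\begin{remark}
The trace and determinant in (i), and the positivity used in (iii), come from \cite{BR}. Applying that positivity to an eigenvector makes Lyapunov's theorem unnecessary. The inequalities in (iv) and (v) are the usual ones behind the comparison theorems of Wielandt and Fan \cite[Chapter 8]{HJ}. The zero eigenvalue is also split off in \cite[Lemma 2.12]{BR}, where real and imaginary parts are then estimated separately on the imaginary axis. The new step is~\eqref{eq:key}, whose estimate holds on the whole half plane and so needs no continuation in $t$. Multiplying by a linear factor before taking real parts is a device familiar from Popov's criterion in control theory.
\end{remark}

\begin{remark}
The bound in (vi) places no restriction on $\|v\| \, \|w\|$ when $\alpha \geq 1/2$. For $\alpha < 1/2$ it is optimal for every symmetric $A$, if $v$ and $w$ range over all real vectors. Indeed, let $(1 - 2\alpha) N \geq \tau$ and take
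\[ v = \sqrt{N} \left( \sqrt{\alpha}\, u_1 + \sqrt{1 - \alpha}\, u_2 \right), \qquad w = \sqrt{N} \left( \sqrt{\alpha}\, u_1 - \sqrt{1 - \alpha}\, u_2 \right). \]
These vectors have the prescribed $\alpha$ and $N$, and $c_1 > 0$. The span of $u_1$ and $u_2$ is invariant under $B$, and the restriction has trace $\tau - (1 - 2\alpha) N \leq 0$. So $B$ is not strictly positive stable.
\end{remark}

\subsection{Counterexamples and corrections}
\label{sec:counterexamples}

In \cite{BR}, case (ii) is stated without $w^T v > 0$, and case (vi) is stated with~\eqref{eq:old} and without $(z^T v)(z^T w) > 0$.

\begin{example}
Let $H = \left[ \begin{smallmatrix} 0 & 1 \\ 1 & 0 \end{smallmatrix} \right]$, so that $A = \left[ \begin{smallmatrix} 1 & -1 \\ -1 & 1 \end{smallmatrix} \right]$ and $\tau = 2$. For $v = -w = (1,1)^T$ we have $Av = 0$, but $Bv = -2v$. For $v = -w = (1,0)^T$ we have $\alpha = 1/2$ and~\eqref{eq:old} holds, but $\det B = -1$. Both pairs satisfy~\eqref{eq:nzp}.
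\end{example}

The added sign conditions remove only those instances in which the conclusion is false.

\begin{proposition}
Assume that $B$ is strictly positive stable, or that $v, w \geq 0$.
\begin{itemize}
\item[(a)] If $Av = 0$ or $w^T A = 0$, then $w^T v > 0$.
\item[(b)] If $A$ is symmetric, then $(z^T v)(z^T w) > 0$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The number $w^T v$ is an eigenvalue of $B$, with right eigenvector $v$ or left eigenvector $w$. So it is positive if $B$ is strictly positive stable. If $v, w \geq 0$ it is nonnegative, and it is nonzero by Lemma~\ref{lem:eigenvector}.

(b) Expanding the determinant in the basis $u_1, \dots, u_n$ gives $\det B = c_1 \lambda_2 \cdots \lambda_n$. A real strictly positive stable matrix has positive determinant, so in that case $c_1 > 0$. If $v, w \geq 0$, choose $z \geq 0$ by the Perron--Frobenius theorem and use~\eqref{eq:nzp}.
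\end{proof}

Case (v) is stated in \cite{BR} with the one-sided bound $H - v w^T \leq K$. Its proof invokes Fan's theorem, which requires $|H - v w^T| \leq K$. Theorem~\ref{thm:main} (v) assumes the off-diagonal part of this two-sided bound. With the one-sided bound, $K = H$ would be admissible whenever $v, w > 0$, so every positive perturbation would be stable. This is refuted by \cite[Example 2.15]{BR} and \cite[Example 3.3]{AR}, and also by the following example, which can be checked by hand.

\begin{example}
\label{ex:path}
Take
\[ H = \begin{bmatrix} 1 & 1 & 0 \\ 1 & 0 & 1 \\ 0 & 1 & 1 \end{bmatrix}, \quad
v = \begin{bmatrix} 10 \\ 0.1 \\ 0.1 \end{bmatrix}, \quad
w = \begin{bmatrix} 0.1 \\ 0.1 \\ 10 \end{bmatrix}, \quad \mbox{so that} \quad
B = \begin{bmatrix} 2 & 0 & 100 \\ -0.99 & 2.01 & 0 \\ 0.01 & -0.99 & 2 \end{bmatrix}. \]
The eigenvalues of $H$ are $2, 1, -1$, and $z$ is proportional to $(1,1,1)^T$, so~\eqref{eq:nzp} holds. Without rounding,
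\[ \det(sI + B) = s^3 + 6.01\, s^2 + 11.04\, s + 104.04. \]
By the Routh--Hurwitz criterion, a real cubic $s^3 + a s^2 + b s + c$ with all roots in the open left half plane has $ab > c$. Here $ab = 66.3504 < 104.04$, so $B$ is not strictly positive stable.

Since $H$ is symmetric, this also disproves \cite[Conjecture 2.16]{BR}. That conjecture asserts that $DB$ is strictly positive stable for all positive diagonal $D$ whenever $H \geq 0$ is symmetric, $\rho(H)$ is simple and $v, w > 0$.
\end{example}

\subsection{Positive principal minors}
\label{sec:minors}

The following is \cite[Proposition 2.19]{BR}. We use the same determinant factorization, but a shift by $s$ removes the need for their preliminary lemma on $\mathrm{P}_0$-matrices.

\begin{proposition}
If $H \geq 0$ is irreducible and $v, w \geq 0$ satisfy~\eqref{eq:nzp}, then all principal minors of $B$ are positive.
\end{proposition}

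\begin{proof}
Let a subscript $\beta$ denote restriction to a nonempty index set $\beta$. By Perron--Frobenius theory \cite[Chapter 2]{BP}, $\rho$ is a simple eigenvalue of $H$, and $\rho(H_\beta) < \rho$ if $\beta$ is proper. For $s > 0$ the Neumann series therefore gives $(sI + A_\beta)^{-1} \geq 0$. The monic polynomial $\det(sI + A_\beta)$ has no positive zero, so
\[ \det(sI + B_\beta) = \det(sI + A_\beta) \left( 1 + w_\beta^T (sI + A_\beta)^{-1} v_\beta \right) \geq \det(sI + A_\beta) > 0. \]
Letting $s \downarrow 0$ gives $\det B_\beta \geq \det A_\beta \geq 0$. For proper $\beta$ we have $\det A_\beta \neq 0$, and for the full index set $\det B \neq 0$ by Lemma~\ref{lem:eigenvector}.
\end{proof}

\section{Conclusion}
Once two sign conditions and an absolute value are supplied, all six cases of the Bierkens--Ran theorem follow from equation~\eqref{eq:basic} by elementary estimates. For symmetric $A$ and $(z^T v)(z^T w) > 0$, the same equation gives the bound $(1 - 2\alpha) \|v\| \, \|w\| < \tau$, which is optimal among real perturbations. By Example~\ref{ex:path}, some restriction on the perturbation is needed even when $v$ and $w$ are positive.

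\end{document}
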